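# Time-Varying Delays Identify Causal Graphs without Faithfulness or Causal Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

In many time series, the time a cause needs to reach its effect changes. Such delays are known to be identifiable if the distribution is faithful and no confounder is hidden. We show that the variation of the delays can replace both assumptions. For stable additive models with stationary noise, and almost every path of a random-walk delay on at least three values, the observational distribution determines the causal graph, the mechanisms, and the delay and strength of every individual effect. The noise may depend arbitrarily across variables and time, subject to a support condition. Feedback, instantaneous effects and crossing effects are allowed. For acyclic graphs we also give conditions under which every delay path with three values is identifiable. The number three cannot be lowered.

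## 1 Introduction

Causal discovery from time series asks which variables affect each other, and after how long. Cornanguer, Kaltenpoth and Vreeken [2] introduced a model in which this delay changes over time. Their Theorem 3.1 states that the full causal graph and all delay functions are identifiable from the observational distribution, given the Markov condition, faithfulness and causal sufficiency. They list latent confounding, crossing effects and varying strength as outside its scope, and leave the combination of varying delay and strength for future work.

Causal sufficiency is hard to defend in applications such as climate science, where persistent unmeasured processes act on many variables at once. Such a process can destroy every conditional independence among the observations, which leaves nothing for a proof based on faithfulness to use.

We use a different source of information. A stationary confounder can imitate an effect with a fixed delay, but it cannot follow the changes of a delay. Consider two moments with the same history of delays, where an effect arrives on time at the first and one step late at the second. The difference between them reveals that effect. The difficulty is that delays are not observed, so a competing explanation may assign different histories to the two moments. We prove that there are enough moments at which it cannot do so.

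Our contributions are (1) identifiability of the graph, mechanisms, delays and strengths under stationary hidden confounding and without faithfulness, (2) an extension to arbitrary delay paths, including periodic ones, on acyclic graphs, and (3) examples showing that three delay values are needed.

## 2 Preliminaries

We first recall the graphs we want to identify, and then fix notation for sequences.

### 2.1 Causal Graphs for Time Series

We observe $X_t=(X_t^1,\dots,X_t^N)$ for $t\in\mathbb Z$. The *full causal graph* has a node for each $X_t^i$ and an edge for each direct effect. The *summary graph* $G$ has an edge $i\to j$, for $i\ne j$, if some $X^i_s$ directly affects some $X_t^j$. It may contain cycles. We write $\mathrm{Pa}(j)$ for the parents of $j$ in $G$, and call $j$ a *root* if it has none.

As in [2], the delay functions are fixed unknown parameters, and $P(X)$ is the law of the whole series. Two models are *equivalent* if they have the same $P(X)$.

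### 2.2 Sequences and Shifts

For a sequence $b$, we write $b_{<t}$ for its past and $(\sigma^nb)_t=b_{t+n}$ for its shifts. A finite block occurs *arbitrarily early* in $b$ if it occurs at positions tending to $-\infty$. Sequences over a finite alphabet form a compact space under coordinatewise convergence.

## 3 Theory

We now define the model, state our identifiability results, and show where they stop.

### 3.1 Causal Model

Each edge $e$ of $G$ has a continuous non-constant mechanism $f_e$, a delay function $g_e:\mathbb Z\to\{0,\dots,\tau_{max}\}$, and a strength function $w_e:\mathbb Z\to(0,\infty)$ with finitely many values. The *effect* $(e,s)$ leaves at time $s$ and arrives once, at time $s+g_e(s)$. With coefficients $a_j\in\mathbb R$, the model is

$$X_t^j=a_jX_{t-1}^j+\sum_{i\in \mathrm{Pa}(j)}\sum_{\tau=0}^{\tau_{max}}c_{i\to j}(t,\tau)\,f_{i\to j}(X^i_{t-\tau})+\varepsilon_t^j,\tag{1}$$

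$$c_e(t,\tau)=w_e(t-\tau)\,\mathbb 1[g_e(t-\tau)=\tau].$$

For $w_e\equiv1$ this is the equation of [2]. We do not require effects to arrive in the order in which they left. The array $c_t=(c_e(t,\tau))_{e,\tau}$ lists the arrivals at time $t$ and takes finitely many values. We call $c=(c_t)_t$ the *schedule*.

A model is *admissible* if it satisfies the following.

- **(A1) Stationary noise.** The process $\varepsilon$ is strictly stationary, and the conditional law of $\varepsilon_0$ given $\varepsilon_{<0}$ almost surely has support $\mathbb R^N$.
- **(A2) No instantaneous cycles.** The set $I$ of edges whose delay is zero at some time is acyclic.
- **(A3) Stability.** Let $X_t^{[n]}$ be the value at time $t$ when (1) is run with all values at times $\le t-n$ set to zero. Then $X_t^{[n]}\to X_t$ in probability as $n\to\infty$, uniformly in $t$.

Assumption (A1) holds for $\varepsilon_t=H_t+\eta_t$, where $H$ is *any* stationary process and $\eta$ is i.i.d. with full support and independent of $H$. Thus $H_t$ can be the joint influence of any number of hidden series, with nonlinear dynamics, long memory and no moments. Lemma A.6 gives sufficient conditions for (A3). They cover feedback, as well as all mechanism families simulated in [2].

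### 3.2 Identifiability

Our main result needs the delays to fluctuate. A *baseline* assigns each edge a delay $m_e\ge1$ and a strength $\bar w_e$. A *jitter* around it is a schedule with

$$w_e\equiv\bar w_e,\qquad g_e(s)\in\{m_e-1,m_e,m_e+1\},\qquad |g_e(s+1)-g_e(s)|\le1 .$$

**Definition 3.1** (Rich delays)**.** A model is *3-rich* if, for some baseline with $m_e=1$ for all $e\in I$, every finite block of every jitter occurs arbitrarily early in $c$. It is *2-rich* if, for some baseline, this holds for the jitters with $g_e(s)\in\{m_e,m_e+1\}$.

The baseline and the positions of these blocks are unknown. The blocks may have density zero, and richness does not restrict the schedule elsewhere.

Richness is typical. Draw the delays from independent stationary lazy random walks, each on an interval of at least three values, as in the random-walk experiments of [2]. Let the strengths be constant, or follow independent stationary lazy irreducible finite Markov chains. For a suitable baseline every jitter block has positive probability, so by the ergodic theorem almost every resulting schedule is 3-rich.

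**Theorem 3.2** (Identifiability under stationary confounding)**.** *Let $M$ and $M'$ be equivalent admissible models.*

1. *If $M$ is 2-rich, then $G\subseteq G'$, and each $f_e$ is a scalar multiple of $f'_e$. In particular, $G=G'$ if both are 2-rich.*
2. *If both are 3-rich, then $G=G'$, and for every edge $e$ and every time $s$,*
$$g_e(s)=g'_e(s),\qquad w_e(s)f_e=w'_e(s)f'_e .$$
*Moreover, $a_j=a'_j$ for every $j$ that is not a root.*

We prove this in Appendix A.1. The idea is that only finitely many delay histories of $M'$ are compatible with a given history of $M$. One of them must therefore accommodate every continuation of some extension of that history. From there we can advance or postpone a single effect and read off how $M'$ has to respond.

Part 1 puts no condition on how the delays of $M'$ vary, so $G$ is the unique minimal summary graph among all admissible explanations. Under the convention $a_j\ne0$ of [2], part 2 identifies the full causal graph over the observed variables. The coefficient of a root cannot be identified, since it can be absorbed into the noise.

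The same argument separates varying delay from varying strength, which Corollary 3.2 of [2] does under faithfulness.

**Corollary 3.3** (Strength and confounding cannot imitate delay)**.** *Let $M$ be admissible and 3-rich, with $m_e\ge2$ for some edge. Then no admissible model with constant delays is equivalent to $M$.*

### 3.3 Arbitrary Delay Paths

Periodic delays are not rich, and neither are delays with finitely many changes. On acyclic graphs we can cover these too.

**Theorem 3.4** (Three values suffice)**.** *Let $M$ and $M'$ be equivalent admissible models with acyclic summary graphs, unit strengths, autoregressive coefficients in $(-1,1)\setminus\{0\}$, and delay functions that each take at least three values. Suppose both satisfy the same one of these conditions.*

- *(a) All mechanisms are affine, and $\varepsilon-\mathbb E\varepsilon=\Psi\xi$. Here $\xi$ is centered and serially uncorrelated with identity covariance, and $\Psi$ is a time-invariant matrix filter such that $\Psi$ and $\Psi^{-1}$ are causal and absolutely summable.*
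- *(b) All delays are positive, $\varepsilon$ is integrable, and $\varepsilon_0$ is a function of the innovations $\varepsilon_t-\mathbb E[\varepsilon_t\mid\varepsilon_{<t}]$, $t\le0$.*
- *(c) All delays are positive, and they are constant before some time.*

*Then $G=G'$, and for every edge $g_e=g'_e$ and $f_e-f'_e$ is constant. Moreover, $a_j=a_j'$ for every $j$ that is not a root.*

The proof is in Appendix A.2. The delays of different edges may be related in any way, and may even coincide. Stable invertible Gaussian VARMA noise of full rank meets the noise conditions of both (a) and (b).

### 3.4 Sharpness

Both theorems ask for three delay values, and fewer do not suffice.

**Proposition 3.5** (Fewer than three values)**.** *Consider a single edge $1\to2$ with $f(x)=x$, unit strength, $0<|a_j|<1$ and i.i.d. standard Gaussian noise. Let $m\ge1$.*

1. *If $g\equiv m$, an admissible model with the empty summary graph is equivalent.*
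2. *If $g$ takes values in $\{m,m+1\}$, an admissible model with mechanism $-f$ and delay $2m+1-g$ is equivalent.*

*Furthermore, without faithfulness, constant delays need not be identifiable even when all noise terms are independent.*

For rich delays this gives a complete ladder. One value does not reveal whether an edge exists. Two values reveal the summary graph, but neither the sign of an effect nor its delay at any time. Three values reveal both.

## 4 Related Work

The closest result is Theorem 3.1 of [2]. We take from it the model and the idea of locating instantaneous effects through the fact that each effect arrives once. The hypotheses are not nested. We drop faithfulness, causal sufficiency, independent innovations, order preservation and constant strength. In return we need stationary noise with full support, stability, continuous mechanisms, and delays that do vary.

Constraint-based methods for confounded time series [4, 9] assume faithfulness and recover equivalence classes. Restricted structural models [10] can avoid faithfulness, but need independent noise. Confounded linear effects can be identified with instruments [15], or generically from covariances under graphical conditions on a latent linear process [5]. Tan et al. [14] track a changing lag order while adjusting for observed confounders. Recent results on regime-switching models [1, 7] treat the regimes as random and restrict the noise family. Hulsman et al. [7] name confounders other than the regime as an open direction.

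That change carries causal information is an established idea [6, 16]. Switching between regulators identifies linear feedback systems [13], and unknown shift interventions identify linear models with invariant confounding [12]. Du and Xiang [3] use stationarity of the noise to orient a time-varying linear filter between two series. To our knowledge, no earlier result identifies unknown delay paths and nonlinear mechanisms under unrestricted stationary confounding.

Three tools in our proofs are classical. Lemma A.2 is a form of the uniqueness of the Knothe–Rosenblatt map [11]. The counting in Lemma A.4 adapts the argument that right-closing codes are finite-to-one [8]. Case (a) of Theorem 3.4 starts from the usual uniqueness argument for triangular factorizations.

## 5 Conclusion

We showed that varying delays make the causal graph, the mechanisms and the timing of every effect identifiable under stationary hidden confounding, without faithfulness, and jointly with finite-valued varying strength. Three delay values are the threshold. It remains open whether three values alone suffice on graphs with feedback, and how to turn these results into estimators.

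## References

[1] C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang, and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

[2] L. Cornanguer, D. Kaltenpoth, and J. Vreeken. Causal discovery under time-varying delays. In *NeurIPS*, 2026.

[3] K. Du and Y. Xiang. Causal inference from slowly varying nonstationary processes. arXiv:2012.13025, 2020.

[4] A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. In *NeurIPS*, 2020.

[5] T. Hochsprung, J. Runge, and A. Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076, 2025.

[6] B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 21(89), 2020.

[7] R. Hulsman, C. Balsells-Rodas, and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

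[8] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[9] D. Malinsky and P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. In *KDD Workshop on Causal Discovery*, 2018.

[10] J. Peters, D. Janzing, and B. Schölkopf. Causal inference on time series using restricted structural equation models. In *NIPS*, 2013.

[11] M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

[12] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. In *NIPS*, 2015.

[13] T. Söderström, L. Ljung, and I. Gustavsson. Identifiability conditions for linear multivariable systems operating under feedback. *IEEE Transactions on Automatic Control*, 21, 1976.

[14] H. K. Tan, I.-N. Zanoria, J. Chen, H. Lyu, and M. Cucuringu. Causal lag structure discovery in confounded time series via orthogonalized adaptive estimation. arXiv:2610.05618, 2026.

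[15] N. Thams, R. Søndergaard, S. Weichwald, and J. Peters. Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. arXiv:2203.06056, 2022.

[16] J. Tian and J. Pearl. Causal discovery from changes. In *UAI*, 2001.

## A Appendix

In A.1 and A.2, $M$ and $M'$ are equivalent admissible models with a common bound $\tau_{max}$. Primes mark objects of $M'$, absent edges have weight zero, and $\mathbf 1_j$ is the $j$th unit vector. Equalities between random variables hold almost surely.

### A.1 Causal Model Identifiability

Let $K$ be the closure of the set of shifts of $c$. Every finite block of a sequence $b\in K$ occurs in $c$. Hence $b$ is again a schedule in which each effect arrives exactly once, with zero delays only on $I$. An edge $e$ is *instantaneous in $b_t$* if $b_e(t,0)\neq0$.

**Lemma A.1** (Limit models)**.** *For each $b\in K$ there is a solution $X^b$ of (1) with schedule $b$ and noise $\varepsilon$, with $X^c=X$, such that:*

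1. *$X^b_t$ is a function of $\varepsilon_{\le t}$, and this function depends on $b$ only through $b_{\le t}$. Root coordinates do not depend on $b$.*
2. *The construction commutes with shifts, and the finite-dimensional marginals of the law $P_b$ of $X^b$ are weakly continuous in $b$.*
3. *These marginals have full support.*

*Proof.* Define $X_t^{b,[n]}$ as in (A3), using $b$. Blocks of $b$ occur in $c$ and $\varepsilon$ is stationary, so $(X_t^{b,[n]},X_t^{b,[n']})$ has the law of $(X_u^{[n]},X_u^{[n']})$ for some $u$. By (A3), $X_t^{b,[n]}$ is Cauchy in probability, uniformly in $b$ and $t$. Its limit $X_t^b$ solves (1) because the mechanisms are continuous.

The approximations have properties 1 and 2, as each depends on finitely many entries of $b$. These properties pass to the uniform limit.

Given $\varepsilon_{<t}$, the map $\varepsilon_t\mapsto X_t^b$ is a homeomorphism of $\mathbb R^N$ by (A2). By (A1), $X_t^b$ therefore has full conditional support. Successive conditioning gives property 3. □

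We use two consequences. First, let $R_b(x)$ be the *residual* of a sequence $x$, obtained by solving (1) for the noise. If $x\sim P_b$, then $(x,R_b(x))$ has the law of $(X^b,\varepsilon)$. In particular, $x_{<t}$ is a function of $R_b(x)_{<t}$.

Second, suppose a finite sum of continuous functions of distinct scalar entries of $X^b$ vanishes almost surely. By full support it vanishes identically, so each summand is constant. We call this *separation*.

Given a random element $U$ and an order $\prec$ on the coordinates, a *shear* is a map $v\mapsto(v^j+h_j(U,v^{\prec j}))_j$ with measurable $h_j$. For fixed $U$ and $\prec$, compositions and inverses of shears are shears.

**Lemma A.2** (Shears change the law)**.** *If $\tilde V$ is the image of $V$ under a shear, and $(U,\tilde V)$ has the law of $(U,V)$, then $\tilde V=V$.*

*Proof.* Suppose $\tilde V^{\prec j}=V^{\prec j}$, and put $h=h_j(U,V^{\prec j})$. Equality of laws gives
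$$\mathbb E\big[\operatorname{sgn}(h)\,\big(\arctan(V^j+h)-\arctan V^j\big)\big]=0.$$
The integrand is nonnegative, and positive where $h\ne0$. So $h=0$, and the claim follows by induction along $\prec$. □

Call $(b,b')\in K\times K'$ a *match* if $P_b=P'_{b'}$. The pair $(c,c')$ is a match. By Lemma A.1, shifts and limits of matches are matches.

**Lemma A.3** (Comparison)**.** *Let $(b,b')$ and $(d,d')$ be matches with $b_{<t}=d_{<t}$ and $b'_{<t}=d'_{<t}$.*

1. *Suppose that for each $u\in[t,T]$, the edges instantaneous in at least one of $b_u,d_u,b'_u,d'_u$ form an acyclic graph. Then $R'_{b'}(X^b)_u=R'_{d'}(X^d)_u$ for all $u\le T$.*
2. *If $b_t=d_t$, then $b'_t=d'_t$.*

*Proof.* Put $x=X^b$ and $y=X^d$. Then $x_{<t}=y_{<t}$, so the two primed residuals agree before $t$.

For part 1, suppose they agree before $u\in[t,T]$. Let $U$ be their common past and $V,\tilde V$ their values at $u$. Since $x\sim P'_{b'}$ and $y\sim P'_{d'}$, both $(U,V)$ and $(U,\tilde V)$ have the law of $(\varepsilon'_{<u},\varepsilon'_u)$. For the same reason, $x_{<u}$ and $y_{<u}$ are functions of $U$. Each step of
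$$V\mapsto x_u\mapsto\varepsilon_u\mapsto y_u\mapsto\tilde V$$
is thus a shear for a topological order of the acyclic graph. Lemma A.2 gives $V=\tilde V$.

In part 2 we have $x_t=y_t$. Only the first and last steps remain, and these are shears for a topological order of $I'$. Again $V=\tilde V$, which says
$$\sum_{k,\tau}(b'-d')_{k\to j}(t,\tau)\,f'_{k\to j}(x^k_{t-\tau})=0\quad\text{for all }j.$$
The mechanisms are non-constant, so by separation all coefficients vanish. □

Let $\mathcal Z$ be the set of limit points of $(\sigma^nc,\sigma^nc')$ as $n\to-\infty$. It is a compact shift-invariant set of matches. Assume now that $M$ is 2-rich or 3-rich. Let $\Omega$ be the corresponding compact set of jitters, and $\bar b$ the constant baseline schedule. By richness and compactness, each $b\in\Omega$ has a *partner*, meaning a $b'$ with $(b,b')\in\mathcal Z$.

**Lemma A.4** (Free continuation)**.** *There is $b^\circ\in\Omega$, with baseline delays at all source times $s\ge-1$, for which the following holds. Let $\Omega^\circ$ be the set of $b\in\Omega$ that have the same delays as $b^\circ$ at all source times $s<0$. Then one can choose partners $\Phi b$ for $b\in\Omega^\circ$ so that, for every $t$,*
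$$b_{<t}=d_{<t}\implies(\Phi b)_{<t}=(\Phi d)_{<t}.$$

*Proof.* There is an $r$ with the following property: if two elements of $\mathcal Z$ agree in both components on $[t-r,t-1]$, and in the first component at $t$, then they agree in the second component at $t$. Otherwise, take counterexamples for $r=1,2,\dots$ and shift them to $t=0$. A convergent subsequence then contradicts Lemma A.3(2).

Let $\mathcal P$ be the set of pasts $b'_{<0}$ of pairs $(b,b')\in\mathcal Z$ with $b_{<0}=\bar b_{<0}$. Two elements of $\mathcal P$ that agree at $r$ consecutive times agree at all later negative times. Any finitely many distinct elements of $\mathcal P$ therefore have distinct blocks on a sufficiently early window of length $r$. There are finitely many such blocks, so $\mathcal P$ is finite.

Let $C=\{b\in\Omega:b_{<0}=\bar b_{<0}\}$. For $p\in\mathcal P$, let $C_p$ consist of the $b\in C$ that have a partner with past $p$. Each $C_p$ is closed, as a projection of a compact set. These finitely many sets cover $C$, so one of them has nonempty interior in $C$.

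Hence there are $p$, $b^\circ\in C$ and $n\ge0$ such that every $b\in\Omega$ with $b_{<n}=b^\circ_{<n}$ has a partner $\Phi b$ with past $p$. Lemma A.3(2) and induction on $t$ give the displayed implication.

Finally, reset the delays of $b^\circ$ to the baseline at source times $s\ge n$. This keeps $b^\circ$ in $\Omega$ and does not change $b^\circ_{<n}$. Shift time so that $n$ becomes $-1$. □

We rescale each $f_e$ so that $\bar w_e=1$. For $b,d\in\Omega^\circ$, we say that $d$ *postpones* $(e,s)$ in $b$ at time $t$ if this effect arrives at $t$ in $b$ and at $t+1$ in $d$, and all other delays agree. When $(e,s)$ is fixed, we write $b'[u]=b'_e(u,u-s)$ for the weight with which a primed schedule delivers it at time $u$.

**Lemma A.5** (Postponing one effect)**.** *Let $d$ postpone $(e,s)$ in $b$ at time $t$. Suppose that no edge is instantaneous in $b_t$, or that no edge other than $e$ is instantaneous in any of $b_t,(\Phi b)_t,(\Phi d)_t$. Then $e\in G'$ and*
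$$f_e=(\Phi b[t]-\Phi d[t])\,f'_e.\tag{2}$$
*Moreover, neither $\Phi b$ nor $\Phi d$ delivers $(e,s)$ before time $t$.*

*Proof.* Let $e=(i\to j)$, $x=X^b$ and $y=X^d$. Then $x_{<t}=y_{<t}$ and $x_t-y_t=f_e(x^i_s)\mathbf 1_j$. The instantaneous edges at time $t$ lie in $I'$ in the first case and in $\{e\}$ in the second, so Lemma A.3(1) applies. Its $j$th coordinate reads
$$f_e(x_s^i)=\sum_{k,\tau}(\Phi b-\Phi d)_{k\to j}(t,\tau)\,f'_{k\to j}(x^k_{t-\tau}).$$
By separation, all coefficients with $(k,\tau)\ne(i,t-s)$ vanish. As $f_e$ is non-constant, the remaining term is nonzero, which gives $e\in G'$ and (2).

One of the two partners thus delivers $(e,s)$ at $t$, and hence not earlier. The other agrees with it before $t$. □

**Proof of Theorem 3.2.** For part 1, postpone $(e,0)$ in $b^\circ$ and apply Lemma A.5.

For part 2, applying part 1 in both directions gives $G=G'$. We continue in four steps, with $\Omega$ the set of three-valued jitters.

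*Step 1: instantaneous edges of the partners.* Postponing any $(e,s)$ with $s\ge0$ in $b^\circ$ shows that $\Phi b^\circ$ does not deliver it before $s+m_e$. So $\Phi b^\circ$ has no instantaneous edge at any time $\ge0$.

Fix $e=(i\to j)$ and put $m=m_e$. Obtain $b^-$ and $b^+$ from $b^\circ$ by setting $g_e(0)$ to $m-1$ and $m+1$, respectively. Both lie in $\Omega^\circ$.

For another edge $\tilde e$, postpone $(\tilde e,0)$ in $b^-$. This happens at time $m_{\tilde e}\ge1$, when $b^-$ has no instantaneous edge. By Lemma A.5, no edge other than $e$ is instantaneous in $(\Phi b^-)_0$.

*Step 2: two consecutive identities.* Let $(b,d,t)$ be either $(b^-,b^\circ,m-1)$ or $(b^\circ,b^+,m)$. At times $\ge0$, the schedules $b$ and $d$ have no instantaneous edge, except for $e$ at time $0$ in $b^-$ when $m=1$. Step 1 covers this exception. So Lemma A.5 applies at $t$, and Lemma A.3(1) applies up to $t+1$.

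Write $f_e=\lambda f'_e$ with $\lambda\neq0$, and put $\kappa=1+a'_j-a_j$. We claim that, for the effect $(e,0)$,
$$\Phi b[t]-\Phi d[t]=\lambda,\qquad \Phi b[t+1]-\Phi d[t+1]=-\kappa\lambda.\tag{3}$$
The first identity is (2). For the second, let $x=X^b$ and $y=X^d$. Equation (1) gives $x_t-y_t=f_e(x_0^i)\mathbf 1_j$ and $x^j_{t+1}-y^j_{t+1}=(a_j-1)f_e(x_0^i)$. Equality of the primed residuals of $j$ at time $t+1$ therefore reads
$$-\kappa f_e(x_0^i)=\sum_{k,\tau}\Big[(\Phi b)_{k\to j}(t+1,\tau)f'_{k\to j}(x^k_{t+1-\tau})-(\Phi d)_{k\to j}(t+1,\tau)f'_{k\to j}(y^k_{t+1-\tau})\Big].$$
For $\tau\ge1$ the arguments from $x$ and $y$ coincide, because $k\ne j$. Also $x_0^i=y_0^i$. Terms with $\tau=0$ occur for at most one partner, since the other is $\Phi b^\circ$. The identity can thus be written in terms of just one of the two processes, and separation gives the second part of (3).

*Step 3: solving for the arrival times.* Write $\omega^\ast(u)=\Phi b^\ast[u]$ for $\ast\in\{-,\circ,+\}$. Each of these functions is positive at exactly one time and zero elsewhere. We apply the four identities in (3) in turn.

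- By Step 1, $\omega^\circ(m-1)=0$. Hence $\omega^-(m-1)=\lambda$, and $\lambda>0$.
- Then $\omega^-(m)=0$, so $\omega^\circ(m)=\kappa\lambda$.
- Also $\omega^\circ(m)=\lambda+\omega^+(m)\ge\lambda$. Hence $\kappa\ge1$ and $\omega^\circ(m+1)=0$.
- Then $\omega^+(m+1)=\kappa\lambda>0$. Hence $\omega^+(m)=0$, and $\kappa=1$.

So $a'_j=a_j$, and $\Phi b^\circ$ delivers $(e,0)$ with delay $m_e$ and weight $\lambda$. If $e\in I$, then $m=1$ and $\omega^-(0)>0$, so $e\in I'$. Exchanging the two models gives $I=I'$.

The argument applies to every edge, and to every source time $s\ge0$ in place of $0$. Rescale $f'_e$ and $w'_e$ so that $f'_e=f_e$. Then $b^\circ$ and $\Phi b^\circ$ both equal $\bar b$ at all times $\ge\tau_{max}$. Shifting and taking a limit gives $(\bar b,\bar b)\in\mathcal Z$.

*Step 4: agreement at all times.* Let $\tilde R_b(x)$ be $R_b(x)$ with each root coordinate replaced by $x^j$ itself. By Step 3, this map has the same formula in both models. By Lemma A.1(1), the law of $\tilde R_b(X^b)$ does not depend on $b\in K$, and the same holds in $M'$. As $(\bar b,\bar b)$ is a match, the two laws are equal. Call this common law $Q$.

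Suppose $c_t\ne c'_t$ for some $t$. Since $(\bar b,\bar b)\in\mathcal Z$, for every $n$ the two schedules agree on a window of length $n$ before $t$. Let $t_n\le t$ be their first disagreement after that window. A limit point of $(\sigma^{t_n}c,\sigma^{t_n}c')$ is a match $(b,b')$ with $b_{<0}=b'_{<0}$ and $b_0\ne b'_0$.

Let $x=X^b$. Both $\tilde R_b(x)$ and $\tilde R_{b'}(x)$ have law $Q$, and they have the same past $U$ before time $0$. This past determines $R_b(x)_{<0}$, and hence $x_{<0}$. Because $I=I'$, their values at time $0$ are related by a shear. They are equal by Lemma A.2, and separation gives $b_0=b'_0$, a contradiction. Hence $c=c'$. □

**Proof of Corollary 3.3.** Take an edge $e$ with $m_e\ge2$, and define $b^\pm$ as above. Lemma A.5 applies to both $(b^-,b^\circ)$ and $(b^\circ,b^+)$, whatever the delays of $M'$. By (2), $g'_e$ takes both values $m_e-1$ and $m_e$. □

### A.2 Arbitrary Delay Paths

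**Proof of Theorem 3.4.** Fix a value of $\varepsilon_{<0}$. This fixes the history $X^{\sigma^sc}_{<0}$ for every $s\in\mathbb Z$. For a sequence $v=(v_t)_{t\ge0}$, let $x^s(v)$ continue that history by (1), with schedule $\sigma^sc$ and noise $v$. Define
$$\Gamma_s(v)=R'_{\sigma^sc'}(x^s(v))_{\ge0}.$$

*Step 1: for almost every fixed past, the increments $\Gamma_s(v)-\Gamma_s(\tilde v)$ do not depend on $s$.*

In case (a), let $L$ and $L'$ be the linear parts of $R_c$ and $R'_{c'}$. They belong to the algebra of block lower triangular matrices $A$ with $\sum_{h\ge0}\sup_t\|A_{t,t-h}\|<\infty$. So do their inverses, because $|a_j|,|a'_j|<1$ and the summary graphs are acyclic. By (A3), $X-\mathbb EX=L^{-1}\Psi\xi$.

Put $O=\Psi'^{-1}L'L^{-1}\Psi$. By equivalence, $O\xi$ has identity covariance, so $OO^\top$ is the identity. Thus $O^\top=O^{-1}$ is also block lower triangular, and $O$ is block diagonal.

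Call $A$ *balanced* if its block column sum $S(A)=\sum_tA_{t,s}$ does not depend on $s$. Time-invariant filters are balanced. So are $L$ and $L'$, since every effect arrives exactly once. Products of balanced matrices are balanced. Summing a block column of $LL^{-1}$ shows that $S(L)\sum_t(L^{-1})_{t,s}$ is the identity, so $L^{-1}$ is balanced too.

Hence $O$ is balanced, and its diagonal blocks are all equal. It follows that $L'L^{-1}=\Psi'O\Psi^{-1}$ is time-invariant, which proves the claim in case (a).

In cases (b) and (c), it suffices to show that
$$R'_{\sigma^sc'}(X^{\sigma^sc})=R'_{c'}(X)\quad\text{for all }s.\tag{4}$$
Indeed, each entry of $\Gamma_s$ is a continuous function of finitely many entries of $v$. By (A1), $(\varepsilon_0,\dots,\varepsilon_T)$ has full conditional support given $\varepsilon_{<0}$. So (4) gives $\Gamma_s=\Gamma_0$ everywhere, for almost every past.

In case (c), the matches $(\sigma^sc,\sigma^sc')$ and $(c,c')$ agree before some time, and (4) is Lemma A.3(1).

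In case (b), put $\varepsilon'=R'_{c'}(X)$. The pasts $X_{<t}$, $\varepsilon_{<t}$ and $\varepsilon'_{<t}$ generate the same σ-field up to null sets. All delays are positive, so $\varepsilon_t-\varepsilon'_t$ is measurable with respect to it. Thus $\varepsilon$ and $\varepsilon'$ have the same innovations. By stationarity, these are a shift-commuting function of $\varepsilon$, and by (b), $\varepsilon'$ is a shift-commuting function of them. Hence $\varepsilon'=F(\varepsilon)$ with $F$ commuting with shifts. The left side of (4) is $\sigma^sF(\sigma^{-s}\varepsilon)=F(\varepsilon)$, as required.

*Step 2: induction from the sinks.* Fix a past as in Step 1. Identify sequences on $t\ge0$ with formal power series in $z$, and put $\mu_j=(1-a'_jz)/(1-a_jz)$. In reverse topological order of $G$, we prove
$$\Gamma_s(v+u\mathbf 1_i)-\Gamma_s(v)=\mu_iu\,\mathbf 1_i\quad\text{for all }s,v\text{ and all series }u.\tag{H$_i$}$$
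Along the way we identify the edges leaving $i$.

Assume (H$_k$) for all children $k$ of $i$ in $G$. Fix $v$, and add $\delta$ to the single entry $x_0^i$ of $x^s(v)$. For $k\ne i$, let $\phi_s(\delta)$ and $\psi_s(\delta)$ be the resulting changes of $f_{i\to k}(x_0^i)$ and $f'_{i\to k}(x_0^i)$. Each is the zero function of $\delta$ exactly when its edge is absent. Put $p_s=g_{i\to k}(s)$ and $q_s=g'_{i\to k}(s)$, with arbitrary values for absent edges.

The unprimed residual changes by $\delta(1-a_iz)$ in coordinate $i$ and by $-z^{p_s}\phi_s$ in coordinate $k$. The primed residual changes by $-z^{q_s}\psi_s$ in coordinate $k$. Undo the unprimed changes at the children using (H$_k$). Coordinate $k$ of $\Gamma_s(v+\delta(1-a_iz)\mathbf 1_i)-\Gamma_s(v)$ is then
$$h=\mu_kz^{p_s}\phi_s-z^{q_s}\psi_s.\tag{5}$$
By Step 1, $h$ does not depend on $s$. We view it as a series whose coefficients are functions of $\delta$.

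If $i\to k\notin G$, then $z^{q_s}\psi_s$ does not depend on $s$. No delay of $M'$ is constant, so $i\to k\notin G'$.

Now let $i\to k\in G$, write $a=a_k$ and $a'=a'_k$, and suppose $a\ne a'$. For large $n$, the coefficient of $z^n$ in (5) is $(a-a')a^{n-p_s-1}\phi_s$. Hence $\phi=a^{-p_s}\phi_s$ is nonzero and does not depend on $s$. As the delay takes three values, there are $s,\tilde s$ with $r=p_{\tilde s}-p_s\ge2$. Subtracting the two instances of (5) gives
$$z^{q_s}\psi_s-z^{q_{\tilde s}}\psi_{\tilde s}=(az)^{p_s}(1-a'z)\big(1+az+\dots+(az)^{r-1}\big)\phi .$$
The left side has at most two nonzero coefficients. The right side has nonzero coefficients in degrees $p_s$, $p_s+1$ and $p_s+r$. This is a contradiction, so $a=a'$ and $\mu_k=1$.

Now $h=z^{p_s}\phi_s-z^{q_s}\psi_s$ has at most two nonzero coefficients. If $h\ne0$, then its coefficient in degree $p_s$ is nonzero for every $s$, whether or not $q_s=p_s$. This is impossible, since $p_s$ takes three values. So $h=0$. Therefore $i\to k\in G'$, the two delay functions agree, and $f_{i\to k}-f'_{i\to k}$ is constant.

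It remains to prove (H$_i$). Add the series $u/(1-a_iz)$ to coordinate $i$ of $x^s(v)$. The unprimed and primed residuals of $i$ change by $u$ and $\mu_iu$. The two residuals of each child change by the same series, and nothing else changes. Undoing the changes at the children by (H$_k$), with $\mu_k=1$, gives (H$_i$). □

### A.3 Stability and Sharpness

**Lemma A.6** (Sufficient conditions for stability)**.** *Assume (A2), and let $\varepsilon$ be stationary with all moments finite. Then (1) has a solution satisfying (A3) in each of these cases.*

1. *$G$ is acyclic, all $|a_j|<1$, and $|f_e(x)-f_e(y)|\le C(1+|x|+|y|)^C|x-y|$ for some $C$.*
2. *All $f_e$ are Lipschitz, and*
$$\rho=\max_j\Big(|a_j|+(\tau_{max}+1)\sum_{i\in\mathrm{Pa}(j)}\mathrm{Lip}(f_{i\to j})\max_sw_{i\to j}(s)\Big)<1.$$

*Proof.* It suffices to show that $X_t^{[n]}$ is Cauchy in $L^1$, uniformly in $t$.

In case 1, coordinate $j$ of $X_t^{[n]}$ is $\sum_{h<n}a_j^h(\varepsilon^j_{t-h}+\text{arrivals at }t-h)$. Suppose the parents of $j$ are bounded and Cauchy in every $L^p$, $p<\infty$, uniformly in time. By Hölder's inequality, so are the arrivals. By dominated convergence in $h$, so is coordinate $j$. Induction along $G$ gives the claim.

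In case 2, use the norm $\|V\|=\max_j\mathbb E|V^j|$. Every run satisfies $\|x_u\|\le\rho\max_{0\le h\le\tau_{max}+1}\|x_{u-h}\|+C$ for a fixed $C$, and so is bounded by $C/(1-\rho)$. Once two runs have both started, their difference satisfies the same inequality with $C=0$. It therefore decays geometrically. □

**Proof of Proposition 3.5.** Keep $a_1$, $a_2$ and $\varepsilon^1$. In part 1, set $\varepsilon'^2_t=\varepsilon^2_t+X^1_{t-m}$.

In part 2, the schedules of $g$ and $g'=2m+1-g$ satisfy $c(t,\tau)+c'(t,\tau)=1$ for $\tau\in\{m,m+1\}$. Hence
$$\sum_\tau c(t,\tau)X^1_{t-\tau}=-\sum_\tau c'(t,\tau)X^1_{t-\tau}+X^1_{t-m}+X^1_{t-m-1},$$
and we set $\varepsilon'^2_t=\varepsilon^2_t+X^1_{t-m}+X^1_{t-m-1}$.

In both parts, $\varepsilon'$ is a causal, summable, triangular filter of $\varepsilon$ with unit diagonal. So it is stationary and Gaussian, with innovations $\varepsilon$. It satisfies (A1) and the noise conditions of Theorem 3.4(a) and (b), and Lemma A.6 gives (A3). If $g$ is 2-rich, or constant before some time, then so is $g'$. The example thus applies to both theorems.

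For the last claim, let $\alpha_t,\beta_t$ be independent standard Gaussians, and consider the stationary solution of
$$X_t=\tfrac14X_{t-1}+\tfrac14Y_{t-1}+\alpha_t,\qquad Y_t=\tfrac14Y_{t-1}+X_t+\beta_t .$$
Substitution shows that it also solves
$$X_t=\tfrac18X_{t-1}+\tfrac12Y_t+\tfrac12(\alpha_t-\beta_t),\qquad Y_t=\tfrac12Y_{t-1}+\tfrac14X_{t-1}+(\alpha_t+\beta_t).$$
The noise terms are again independent, but the delays of $X\to Y$ and $Y\to X$ have been exchanged. □

### A.4 Limitations

**Causal model.** Hidden influences must be additive and stationary. This generally excludes hidden mediators, and confounders that act through their own fixed, varying delay paths. Strengths must be positive and take finitely many values. Edges with constant delay are not covered, and by Proposition 3.5 they cannot be in general.

**Information used.** Our results concern the law of the two-sided series for a fixed schedule, and give no finite-sample guarantee. Fixing the schedule is essential. If one averages over a stationary random schedule that is independent of the noise, then $X$ is itself stationary, and the empty graph with $\varepsilon=X$ explains it. Estimation therefore needs replicates that share a schedule, a recurring schedule such as a seasonal one, or further assumptions.
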